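# Bandit gradient descent algorithms for drifting targets at $O(T^{1/3})$ regret rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a clock that is set back by each observed loss, one-point gradient descent tracks the moving zero of a nonnegative, smooth, strongly convex loss in $n$ dimensions. Its regret is $O(n^2\ln(1+T/n^2)+n^{4/3}V^{2/3}T^{1/3}+n\ln(1/\delta))$ with probability $1-\delta$, where $V$ is the path length, and it needs to know none of $T$, $V$ and $\delta$. A variant tracks a drifting pure quantum state at the same rate. All three terms are necessary in both problems.

## 1 Introduction

Consider a game in which, in round $t$, an adversary who has seen the past chooses a function $f_t$ with values in $[0,1]$. The learner plays a point $y_t$ and observes only a number $\ell_t\in[0,1]$ with conditional mean $f_t(y_t)$. We want to control
$$R_T:=\sum_{t=1}^T f_t(y_t)$$
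in two models.

*Convex model.* The set $\mathcal X\subset\mathbb R^n$ is closed and convex, with diameter at most $1$. The learner may play any point within distance $1$ of $\mathcal X$. On this larger set, $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We take $\mu\le1\le L$, and write $\kappa=L/\mu$ and $\operatorname{dist}(x,z)=\|x-z\|$.

*Quantum model.* The adversary chooses a density matrix $\rho_t$ on $\mathbb C^d$, $d\ge2$. The learner measures it along a unit vector $y_t$, so that $\ell_t$ is Bernoulli and $f_t(y)=1-y^\dagger\rho_ty$. Here $\mathcal X$ is the unit sphere, $n=2(d-1)$, and $\operatorname{dist}(x,z)=(1-|x^\dagger z|^2)^{1/2}$ is the trace distance.

The game is *realizable* if each $f_t$ vanishes at a target $x_t^*\in\mathcal X$. In the quantum model this says that the states are pure. Then $R_T$ is the dynamic regret, and the noise vanishes at the target.

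Lumbreras, Terekhov and Tomamichel (2024) motivate the quantum model by the task of keeping reference frames aligned during key distribution. Their analysis, like the later one of Lumbreras and Tomamichel (2026), assumes that the state never moves. We determine the minimax regret when it does.

Motion up to time $T$ is measured by the number $S$ of constant pieces of $(x_t^*)$, or, for $p\ge1$, by the $p$-variation
$$V_p=\max_{t_0<\dots<t_k\le T}\sum_{i}\operatorname{dist}(x^*_{t_i},x^*_{t_{i-1}})^p .$$
Thus $V_1$ is the path length. The corresponding rates are
$$K(T,S):=Sn^2\ln\Big(1+\frac{T}{Sn^2}\Big),\qquad K_p(T,V):=K(T,1)+T^{\frac p{p+2}}(n^2V)^{\frac2{p+2}} .$$

Our main tool comes from Zhu (2013). In stochastic gradient descent, the variance of the martingale term is bounded by the current squared error. Zhu keeps that error in the exponent of a moment generating function and controls it one iteration at a time. This needs no union bound over iterations and loses no logarithm. We apply the same method to an algorithm whose step sizes are random.

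### Notation

Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and the choice of $f_t$. A *comparator* is a sequence of $\mathcal F_{t-1}$-measurable points $z_t\in\mathcal X$. Its length at resolution $b\in(0,1]$ is
$$\Lambda_T(b):=\sum_{t=2}^T\ln\big(1+\operatorname{dist}(z_t,z_{t-1})/\sqrt b\big).$$
On $\mathbb C^d$ we put $\langle u,v\rangle=\operatorname{Re}u^\dagger v$. The letters $C,c$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. Given $\varepsilon\in(0,\frac12]$ and $H\ge 8n^2/(\mu\varepsilon)$, define
$$\lambda=4LH,\qquad \beta=\frac{\varepsilon}{16\lambda},\qquad M=\frac4\beta,\qquad \nu=\frac n{32\lambda}.\tag{1}$$

## 2 Bandit gradient descent algorithm

> **Algorithm 1.** Gradient descent with a loss-driven clock
>
> Input: $x_1\in\mathcal X$, $\mu$, $L$, $\varepsilon$. Set $\tau_1=H=8n^2/(\mu\varepsilon)$.
>
> For $t=1,2,\dots$:
> 1. Draw a uniform unit vector $u_t$, and let $h_t=\sqrt{H/\tau_t}$.
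> 2. Play $y_t=x_t+h_tu_t$, observe $\ell_t$, and let $g_t=n\ell_tu_t/h_t$.
> 3. Set $\tau_{t+1}=(1-\beta\ell_t)\tau_t+1$.
> 4. Let $x_{t+1}$ be the projection of $x_t-g_t/(\mu\tau_{t+1})$ on $\mathcal X$.

Algorithm 1 uses the usual step size $1/(\mu t)$, with $t$ replaced by the clock $\tau_t$. Since $\beta H\le1$, we always have $\tau_t\ge H$ and $h_t\le1$, so every play is allowed.

Informally, the variance of an iteration is proportional to the expected loss times the weighted error $\tau_t\|x_t-z_t\|^2$. Setting back the clock reduces the weighted error in proportion to the same product, so the reduction pays for the variance. It also lets the algorithm recover after the target has moved. Theorem 1 makes this precise, and it does not assume realizability.

**Theorem 1.** *In the convex model, fix a comparator, $b\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*
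$$(1-\varepsilon)R_T\le\sum_{t=1}^Tf_t(z_t)+\frac{\mu bT}2+\lambda\ln\frac{11\kappa}b+2M\Lambda_T(b)+\frac1\nu\ln\frac1\delta,$$
*where $\lambda=32\kappa n^2/\varepsilon$, $M=64\lambda/\varepsilon$ and $1/\nu=1024\kappa n/\varepsilon$. For any fixed $s$, the same holds for the rounds $s,\dots,T$ after adding $M\ln(1+s/M)$ to the right side.*

The resolution $b$ occurs only in the analysis. A single run therefore adapts to every amount of motion.

**Proposition 2.** *In the realizable convex model, let $\varepsilon=\frac12$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$ and all $p\ge1$,*
$$R_T\le C_\kappa\Big(\min\{K(T,S),\,K_p(T,V_p)\}+n\ln\frac1\delta\Big).\tag{2}$$

A smaller $\varepsilon$ gives a small-loss bound against the best fixed point in hindsight.

**Proposition 3.** *In the convex model, fix $T$ and $\delta$. Let $F_*=\min_{z\in\mathcal X}\sum_{t\le T}f_t(z)$ and $B=\kappa(n^2\ln(3\kappa T)+n\ln\frac1\delta)$. With probability at least $1-\delta$,*
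$$R_T-F_*\le2\varepsilon F_*+CB/\varepsilon .$$
*If a bound $\bar F\ge F_*$ is known, the choice $\varepsilon=\min\{\frac12,\sqrt{B/\bar F}\}$ gives regret $O(\sqrt{B\bar F}+B)$.*

**Remark.** With full information, Baby and Wang (2022) obtain dynamic regret $\tilde O(T^{1/3}V_1^{2/3})$ for strongly convex losses. With bandit feedback and noise that does not vanish, the known rates grow as $\sqrt{ST}$, or as $T^{2/3}$ under a variation budget (Besbes et al., 2015; Liu et al., 2025). In the realizable case, Proposition 2 attains the full-information exponent from as little as one bit per round. Small regret on every interval is impossible for general bandits (Daniely et al., 2015).

For a fixed target and vanishing sub-Gaussian noise, polylogarithmic regret is due to Lumbreras and Tomamichel (2024) and Zhan et al. (2025). For adversarial smooth strongly convex losses, Hazan and Levy (2014) and Ito (2020) prove expected regret $\tilde O(\sqrt T)$. Their algorithms, unlike ours, play inside $\mathcal X$.

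**Remark.** The gradient estimate is that of Flaxman et al. (2005). To first order, $1/\tau_t$ follows the error-driven learning rate of Barkai et al. (1995), which Murata et al. (1997) developed for changing environments. Lee et al. (2020) use increasing learning rates to cancel variance in linear bandits. Harvey et al. (2019) give a related inequality for martingales that bound their own variance.

## 3 State tracking algorithm

The quantum loss is not convex, and for a pure state its gradient vanishes at every vector orthogonal to the target. Algorithm 2 therefore makes a short global search whenever the clock becomes small. Its parameters are those of (1), with $\mu=L=2$, $\varepsilon=\frac12$ and $H=C_0n^2$, where $C_0$ is a sufficiently large absolute integer. In particular, $\lambda=8C_0n^2$ and $\beta=1/(32\lambda)$.

> **Algorithm 2.** Tracking a quantum state
>
> Input: $d$. Set $\tau=0$. Repeat whichever of the following steps applies.
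>
> *Search, if $\tau<256\lambda$.*
> 1. For $\lambda$ rounds, play independent uniform unit vectors $y_t\in\mathbb C^d$.
> 2. Let $x$ be a unit top eigenvector of $\sum_t(1-\ell_t)y_ty_t^\dagger$, summed over these rounds. Set $\tau=256e^3\lambda$.
>
> *Track, if $\tau\ge256\lambda$.*
> 1. Draw a uniform unit vector $u$ with $x^\dagger u=0$, and let $h=\sqrt{H/\tau}$.
> 2. Play $(x+hu)/\sqrt{1+h^2}$, observe $\ell$, and let $g=n\ell u/h$.
> 3. Set $\tau\leftarrow(1-\beta\ell)\tau+1$. Then replace $x$ by $x-g/(2\tau)$, normalized.

**Theorem 4.** *In the quantum model, with arbitrary mixed states $\rho_t$, fix a comparator, $b\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*
$$R_T\le C\Big(\sum_{t=1}^Tf_t(z_t)+bT+n^2\ln\frac2b+n^2\Lambda_T(b)+n\ln\frac1\delta\Big).$$
*If the states are pure, the conclusion of Proposition 2 holds with an absolute constant.*

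**Remark.** The model with a fixed state was introduced by Lumbreras, Haapasalo and Tomamichel (2022). For a fixed pure state, Lumbreras and Tomamichel (2026) prove expected regret $O(d^3\ln^2T)$. Their algorithm obtains confidence by repeating each measurement $\Theta(\ln(T/\delta))$ times.

For a moving state one can apply non-stationary linear bandit algorithms (Wei and Luo, 2021). Up to dimension and logarithmic factors, these give $\sqrt T+T^{2/3}V_1^{1/3}$. Bandit PCA (Kotłowski and Neu, 2019; Blanchard et al., 2026) allows adversarial matrices, but compares with a fixed vector.

Our tracking step resembles self-guided tomography (Ferrie, 2014). Our search is a two-outcome version of least-squares tomography (Guţă et al., 2020).

## 4 A note on optimality

We first explain informally why the clock finds the right memory length. Suppose that the target moves at speed $v$. A memory of $\tau$ rounds gives a loss of about $n^2/\tau$ from noise and exploration, and $(v\tau)^2$ from lag. The clock is stationary when the loss is about $1/(\beta\tau)$, which is a large constant times $n^2/\tau$. So it grows until the two contributions are comparable, and the loss per round is then of order $n^{4/3}v^{2/3}$.

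No algorithm does better, even if it knows all the parameters.

**Theorem 5.** *Consider either the quantum model with pure states, or the convex model with $\mathcal X$ the ball of radius $\frac12$, $f_t(y)=\|y-x_t^*\|^2/8$ and Bernoulli feedback. There are absolute constants $c,\delta_0>0$ with the following property. For every algorithm, $T\ge1$, $\delta\le\delta_0$, $p\ge1$ and $V\ge0$, some deterministic target sequence with $V_p\le V$ satisfies*
$$\Pr\Big\{R_T\ge c\min\Big\{T,\ K_p(T,V)+n\ln\frac1\delta\Big\}\Big\}\ge\delta .$$
*For $1\le S\le T$, the same holds with $K(T,S)$ in place of $K_p(T,V)$, for some sequence with at most $S$ constant pieces.*

Together with the trivial bound $R_T\le T$, Eq. (2) is thus minimax optimal jointly in the dimension, the horizon, the amount of motion and the confidence. We do not claim optimality in $\kappa$, or in the factor that multiplies the comparator's loss in Theorem 4. The absolute constants have not been optimized.

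## 5 Proofs

Lemma 6 bounds the moment generating function of one iteration under three conditions. Lemmas 7 and 8 verify these conditions for the two algorithms. We then chain the iterations as in Zhu (2013), writing the induction as a supermartingale so that it covers all $T$ at once.

Zhu's exponent is affine in the squared error $A$. Ours is nearly affine for small errors and logarithmic for large ones, which limits the cost of a jump of the target. Let
$$\Phi(A,\tau):=M\ln(1+Z/M)-\lambda\ln\tau,\qquad Z:=\mu\tau(A+b)/2 .$$
Since $M\ge\lambda$, we have $M\ln(1+Z/M)\ge\lambda\ln(1+Z/\lambda)$, and hence
$$\Phi(A,\tau)\ge\lambda\ln\frac{\mu b}{2\lambda}.\tag{3}$$
If $\sqrt{A'}\le\sqrt A+D$ with $D\ge0$, then $\sqrt{A'+k}\le\sqrt{A+k}+D$ for every $k\ge0$. Taking $k=b+2M/(\mu\tau)$ gives
$$\Phi(A',\tau)-\Phi(A,\tau)=M\ln\frac{A'+k}{A+k}\le2M\ln(1+D/\sqrt b).\tag{4}$$

**Lemma 6.** *Assume (1) and $0<\mu\le L$. Fix $\tau\ge1$, $A\ge0$, $\varphi\ge0$ and a vector $e$ with $\|e\|^2\le A$. Let $u$ be a random unit vector. Let $\ell,X\in[0,1]$ and $A'\ge0$ be random variables with $\mathbb E\ell=\mathbb EX=F$. Put*
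$$h^2=H/\tau,\qquad g=n\ell u/h,\qquad \tau'=(1-\beta\ell)\tau+1,\qquad\gamma=1/(\mu\tau').$$
*Suppose that*

1. $A'\le A-2\gamma\langle g,e\rangle+\gamma^2\|g\|^2$;
2. $\mathbb E\langle g,e\rangle\ge F-\varphi-Lh^2+\mu A/2-\beta ZF/4$;
3. $\mathbb E[\ell\langle u,e\rangle^2]\le(F+Lh^2)\|e\|^2/n$.

*Then*
$$\mathbb E\exp\Big(\nu\big[(1-\varepsilon)X-\varphi-\mu b/2+\Phi(A',\tau')-\Phi(A,\tau)\big]\Big)\le1.\tag{5}$$

*Proof.* Let $Z'=\mu\tau'(A'+b)/2$. Since $\tau'\ge\tau/2$, we have $\|g\|^2/(2\mu\tau')\le n^2\ell/(\mu H)\le\varepsilon\ell/8$. Multiplying condition 1 by $\mu\tau'/2$ therefore gives
$$Z'-Z\le\mu(A+b)/2-\beta\ell Z-\langle g,e\rangle+\varepsilon\ell/8 .$$
Let $\omega=M/(M+Z)\in(0,1]$, so that $\omega\beta Z=4(1-\omega)$. By concavity, the first term of $\Phi$ increases by at most $\omega(Z'-Z)$. For the second term, $\tau'/\tau\ge(1-\beta\ell)(1+1/\tau)$ gives
$$-\lambda\ln(\tau'/\tau)\le2\lambda\beta\ell-\frac\lambda{2\tau}=\frac{\varepsilon\ell}8-2Lh^2 .$$
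The bracket in (5) is thus at most $Y:=U+\omega\mu A/2-\varphi-2Lh^2$, whose random part is
$$U:=(1-\varepsilon)X+\big(\varepsilon/4-4(1-\omega)\big)\ell-\omega\langle g,e\rangle .$$
Condition 2 and $\varphi\ge0$ yield
$$\mathbb EY\le-\tfrac34\varepsilon F-2(1-\omega)F-Lh^2.\tag{6}$$

The sum of the first two terms of $U$ has absolute value at most $X+4\ell\le5$, so its second moment is at most $25F$. For the last term,
$$\frac{\omega^2n^2\|e\|^2}{h^2}\le\frac{2n^2\omega^2Z}{\mu H}\le\frac\varepsilon4M\omega(1-\omega)=16\lambda\omega(1-\omega).$$
Hence $|U|\le5+2\sqrt\lambda$, and condition 3 gives
$$\nu\,\mathbb EU^2\le50\nu F+(1-\omega)(F+Lh^2).\tag{7}$$

Because $\lambda\ge32n^2/\varepsilon$, we have $\nu|U|\le1$ and $50\nu\le\frac34\varepsilon$. Using $\exp(s)\le1+s+s^2$ for $|s|\le1$, and then (6) and (7),
$$\mathbb E\exp(\nu Y)\le\exp\big(\nu(\mathbb EY+\nu\,\mathbb EU^2)\big)\le1.\qquad\square$$

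In the next two lemmas we condition on $\mathcal F_{t-1}$ and drop the index $t$. We write $x'$ for the next iterate and take
$$A=\operatorname{dist}(x,z)^2,\qquad A'=\operatorname{dist}(x',z)^2,\qquad\varphi=f(z),\qquad X=f(y).$$

**Lemma 7.** *Every round of Algorithm 1 satisfies the conditions of Lemma 6, with $e=x-z$.*

*Proof.* Condition 1 holds because projection is nonexpansive. Convexity and smoothness give, for every $u$,
$$f(x)\le\tfrac12\big(f(x+hu)+f(x-hu)\big)\le f(x)+Lh^2/2 .$$
In particular, $f(x)\le F\le f(x)+Lh^2/2$. Condition 3 follows from the symmetry of $u$ and $\mathbb E\langle u,e\rangle^2=\|e\|^2/n$.

Let $f_h$ be the average of $f$ over balls of radius $h$. It is $\mu$-strongly convex and satisfies $f\le f_h\le f+Lh^2/2$ on $\mathcal X$. The divergence theorem gives $\mathbb Eg=\nabla f_h(x)$. Therefore
$$\mathbb E\langle g,e\rangle\ge f_h(x)-f_h(z)+\mu A/2\ge F-f(z)-Lh^2+\mu A/2,$$
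which implies condition 2. $\square$

*Proof of Theorem 1.* Let $\Phi_t=\Phi(\|x_{t+1}-z_t\|^2,\tau_{t+1})$ for $t\ge1$. Let $\Phi_0=\mu H-\lambda\ln H$, which is an upper bound on $\Phi(\|x_1-z_1\|^2,\tau_1)$. Define
$$W_T=\sum_{t\le T}\big((1-\varepsilon)f_t(y_t)-f_t(z_t)-\mu b/2\big)-2M\Lambda_T(b)+\Phi_T-\Phi_0 .$$
In round $t$, we first replace $z_{t-1}$ by $z_t$ using (4), and then apply Lemmas 6 and 7. This shows that $\exp(\nu W_T)$ is a supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta$ we have $W_T\le\nu^{-1}\ln(1/\delta)$ for all $T$. By (3) and $\mu H\le\lambda/4$,
$$\Phi_0-\Phi_T\le\mu H+\lambda\ln(8\kappa/b)\le\lambda\ln(11\kappa/b).$$
This proves the first claim.

At round $s$ we have $H\le\tau_s\le H+s$, so the potential is at most $\Phi_0+M\ln(1+s/M)$. Starting the argument there proves the second claim. $\square$

*Proof of Proposition 2.* For each $b=2^{-j}$, $j\ge0$, define a comparator as follows. Let $z_1=x_1^*$. Keep $z_t=z_{t-1}$ if $\operatorname{dist}(z_{t-1},x_t^*)\le\sqrt b$, and otherwise set $z_t=x_t^*$.

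The target is an interior minimizer of $f_t$, so $f_t(z_t)\le Lb/2\le\kappa b/2$. The comparator jumps at most $S-1$ times. Each jump joins two targets and has length $D\in(\sqrt b,1]$. Since $\ln(1+D/\sqrt b)\le(D/\sqrt b)^p$ for such $D$,
$$\Lambda_T(b)\le\min\{(S-1)\ln(2/b),\ V_p\,b^{-p/2}\}.$$

Apply Theorem 1 with failure probability $\delta b/2$, and sum over $j$. With probability at least $1-\delta$, for all $j$, $T$ and $p$,
$$R_T\le C_\kappa\Big(bT+n^2\min\Big\{S\ln\frac2b,\ \ln\frac2b+V_p\,b^{-p/2}\Big\}+n\ln\frac1\delta\Big).$$
Let $b_*=Sn^2/T$ for the first bound, and $b_*=\max\{n^2/T,(n^2V_p/T)^{2/(p+2)}\}$ for the second. If $b_*\le1$, choose $b\in[b_*,2b_*]$. If $b_*>1$, the claimed rate is at least $T\ln2$, and $R_T\le T$ suffices. $\square$

*Proof of Proposition 3.* Each $f_t$ is convex with values in $[0,1]$ on the unit neighbourhood of $\mathcal X$, so it is $1$-Lipschitz on $\mathcal X$. Take a $1/T$-net of $\mathcal X$ with at most $(3T)^n$ points. Apply Theorem 1 to each net point as a constant comparator, with $b=1/T$ and failure probability $\delta(3T)^{-n}$. This gives $(1-\varepsilon)R_T\le F_*+CB/\varepsilon$. Finally, $(1-\varepsilon)^{-1}\le1+2\varepsilon$. $\square$

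**Lemma 8.** *Every tracking round of Algorithm 2 satisfies the conditions of Lemma 6, with $\mu=L=2$.*

*Proof.* Choose the phase of $z$ so that $z=\alpha x+w$, with $\alpha=\sqrt{1-A}$ and $x^\dagger w=0$. Let $e=-\alpha w$. Then $\|e\|^2=A(1-A)\le\min\{A,\frac14\}$. Since $\|x-\gamma g\|^2=1+\gamma^2\|g\|^2$,
$$1-A'\ge|(x-\gamma g)^\dagger z|^2-\gamma^2\|g\|^2\ge1-A+2\gamma\langle g,e\rangle-\gamma^2\|g\|^2 .$$
This is condition 1.

Let $q=f(x)$. The loss splits into an even and an odd function of $u$:
$$f(y)=\frac{q+h^2f(u)}{1+h^2}-\frac{2h\langle u,\rho x\rangle}{1+h^2}.$$
The even part is within $h^2$ of $q$. Thus $|F-q|\le h^2$, and the even part is at most $F+2h^2$. The vector $u$ is uniform on the sphere of a real $n$-dimensional space containing $e$, so condition 3 follows.

The odd part gives $\mathbb E\langle g,e\rangle=G/(1+h^2)$, where $G=2\alpha\langle w,\rho x\rangle$. As $|G|\le2\|e\|\le1$, this is at least $G-h^2$. Expanding $z^\dagger\rho z$ gives
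$$1-f(z)=(1-A)(1-q)+G+w^\dagger\rho w .$$
The compression of $\rho$ to the orthogonal complement of $x$ has trace $q$, so $w^\dagger\rho w\le Aq$. Hence $G\ge q(1-2A)-f(z)+A$, and
$$\mathbb E\langle g,e\rangle\ge F-f(z)-2h^2+A-2AF .$$
In a tracking round $\beta\tau\ge8$, so $2A\le\beta Z/4$. This proves condition 2. $\square$

*Proof of Theorem 4.* Call a tracking round, or a whole search, a *step*. The type of a step is known when it begins. If step $k$ ends in round $t_k$ with state $(x,\tau)$, let $\Phi_k=\Phi(\operatorname{dist}(x,z_{t_k})^2,\tau)$. Put $\Phi_0=-\lambda\ln(256\lambda)$, $C_1=4096e^3$ and
$$W_k=\tfrac12R_{t_k}-C_1\Big(\sum_{t\le t_k}(f_t(z_t)+b)+\lambda\Lambda_{t_k}(b)\Big)+\Phi_k-\Phi_0 .$$
We claim that $\exp(\nu W_k)$ is a supermartingale. For a tracking step, this follows from Lemmas 6 and 8 and Eq. (4), since $2M=256\lambda\le C_1\lambda$.

Now let step $k$ be a search over a set $I$ of $\lambda$ rounds, with output $x$. Let $z=z_{t_k}$ and $A=\operatorname{dist}(x,z)^2$. We have $\Phi_{k-1}\ge\Phi_0$, because either $k=1$ or the clock was below $256\lambda$. Using $M\ln(1+Z/M)\le Z$, we get
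$$\Phi_k-\Phi_{k-1}\le256e^3\lambda(A+b)-3\lambda.\tag{8}$$

Let $\bar\rho$ and $\bar f$ be the averages of $\rho_t$ and $f_t$ over $I$, and let
$$\Delta=\Big\|\frac{d(d+1)}\lambda\sum_{t\in I}(1-\ell_t)y_ty_t^\dagger-\mathrm{Id}-\bar\rho\Big\|_{\rm op}.$$
As $x$ is a top eigenvector, $\bar f(x)\le\bar f(z)+2\Delta$.

The loss of any density matrix is a weighted average of squared distances to its eigenvectors. The triangle inequality therefore gives
$$A\le2\bar f(x)+2\bar f(z),\qquad f_t(z)\le2f_t(z_t)+2\operatorname{dist}(z_t,z)^2 .$$
Let $\Lambda_I$ be the increase of $\Lambda(b)$ during the step. Since $D\le2\ln(1+D/\sqrt b)$ for $D\in[0,1]$, we have $\operatorname{dist}(z_t,z)^2\le\operatorname{dist}(z_t,z)\le2\Lambda_I$ for $t\in I$. Together with $A\le1$, these bounds give
$$A\le\frac8\lambda\sum_{t\in I}f_t(z_t)+16\Lambda_I+4\min\{\Delta,1\}.$$

The search loses at most $\lambda$. Substituting in (8), we obtain
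$$W_k-W_{k-1}\le\lambda\big(C_1\min\{\Delta,1\}-2\big).$$
Since $\lambda=8C_0n^2$ and $n\ge d$, Lemma 9 shows that, for $C_0$ large enough, the conditional probability of $\Delta>1/C_1$ is at most $\exp(-C_1n)$. As $\nu\lambda=n/32$, the conditional mean of $\exp(\nu(W_k-W_{k-1}))$ is at most
$$\exp(-n/32)+\exp(-C_1n+C_1n/32)\le1 .$$
This proves the claim.

By (3), $\Phi_0-\Phi_k\le\lambda\ln(1/b)$. Ville's inequality now gives the stated bound at all times $t_k$, and an unfinished search adds at most $\lambda$. For pure states, $f_t(z)=\operatorname{dist}(z,x_t^*)^2$, so the proof of Proposition 2 applies with $f_t(z_t)\le b$. $\square$

*Proof of Theorem 5.* It suffices to prove each term of the bound separately, for a random target sequence that is independent of the learner's randomness. Constant sequences belong to all the classes considered.

We use the map $\Pi$ and the random vector $\zeta$ defined before Lemma 10. Suppose that deterministic numbers $r_t$ satisfy $\mathbb E\min\{f_t(y_t),r_t^2\}\ge2c_0r_t^2$. The sum of these minima never exceeds $\sum_t r_t^2$, so
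$$\Pr\Big\{R_T\ge c_0\sum_tr_t^2\Big\}\ge c_0.\tag{9}$$
We take $\delta_0\le c_0$.

*Switches.* Use $S$ pieces, each of length at least $m=\lfloor T/S\rfloor$. On each piece, use an independent target $\Pi(\sum_{j\ge1}2^{-j-1}\zeta_j)$, where the $\zeta_j$ are independent copies of $\zeta$.

For the $i$-th round of a piece, let $r=2^{-j-1}$ be the largest of these scales with $i-1\le n^2/r^2$. Then $r^2\ge\frac1{16}\min\{1,n^2/i\}$. Apply Lemma 10 conditionally on the earlier pieces and on all scales other than $j$. Eq. (9) then holds with
$$\sum_tr_t^2\ge\frac{Sn^2}{16}\ln\Big(1+\frac m{n^2}\Big)\ge\frac{K(T,S)}{32}.$$
The case $S=1$ also gives the first term of $K_p$.

*Variation.* For $V>0$, let $r=\frac12\min\{1,(n^2V/T)^{1/(p+2)}\}$. Draw a fresh target $\Pi(r\zeta)$ every $\lfloor n^2/r^2\rfloor+1$ rounds. There are at most $Tr^2/n^2$ changes, and any two targets are within distance $2r$. Hence $V_p\le(Tr^2/n^2)(2r)^p\le V$. By Lemma 10, Eq. (9) holds with
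$$\sum_tr_t^2=Tr^2=\tfrac14\min\Big\{T,\ T^{\frac p{p+2}}(n^2V)^{\frac2{p+2}}\Big\}.$$

*Confidence.* Let $a=1/3200$. We construct a prior on a constant target, and a function $q$, such that for every fixed play $y$,
$$\Pr\{f(y)\le a\}\le\tfrac14,\qquad\mathbb E\,\mathrm{kl}(q(y),f(y))\le C/n,\tag{10}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

In the quantum model, take a uniform target and $q=1$. Then $\Pr\{f(y)\le s\}=s^{d-1}$ and $\mathbb E\ln(1/f(y))=1/(d-1)$, which gives (10).

In the convex model, take the target uniform on the centred cube of side $1/\sqrt n$, and let $q(y)=\mathbb Ef(y)\in[\frac1{96},\frac12]$. Independence of the coordinates gives $\operatorname{Var}f(y)\le C/n$. Comparing the volumes of a ball and the cube gives $\Pr\{f(y)\le s\}\le(200s)^{n/2}$. This implies the first part of (10), and also $\mathbb E\ln_+(a/f(y))\le2/n$. The second part follows from
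$$\mathrm{kl}(q,f)\le C(f-q)^2+\ln_+(a/f).$$
For $a\le f\le\frac12$, this inequality is the $\chi^2$ bound. For $f<a$, it holds because $\mathrm{kl}(q,f)\le\ln(1/f)$ and $q-f\ge\frac1{96}-a$.

Let $P$ be the joint law of the target and the first $m$ rounds. Let $Q$ be the same law with the feedback replaced by $\mathrm{Bernoulli}(q(y_t))$. Under $Q$ the plays are independent of the target. By (10), $\mathrm{KL}(Q\|P)\le Cm/n$, and the event $E=\{R_m\ge am/2\}$ has $Q(E)\ge\frac12$ by Markov's inequality. Data processing gives
$$Q(E)\ln\frac1{P(E)}\le \frac{Cm}n+\ln2,$$
so $P(E)\ge\frac14\exp(-2Cm/n)$. Take $m=\min\{T,\lfloor\frac n{2C}\ln\frac1{4\delta}\rfloor\}$. Then $P(E)\ge\delta$, and $m\ge c\min\{T,n\ln\frac1\delta\}$ if $\delta_0$ is small enough. $\square$

## Supporting lemmas

**Lemma 9.** *Conditionally on the history before a search, for $0<\eta\le1$,*
$$\Pr\{\Delta>2\eta\}\le2\cdot81^d\exp\big(-\lambda\eta^2/(20d)\big).$$

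*Proof.* Fix a unit vector $w$, and let $J_t=d(d+1)(1-\ell_t)|y_t^\dagger w|^2$. Expectations in this proof are conditional on $\mathcal F_{t-1}$. A uniform unit vector $y$ satisfies
$$\mathbb E[(y^\dagger\rho y)\,yy^\dagger]=\frac{\mathrm{Id}+\rho}{d(d+1)},\qquad\mathbb E|y^\dagger w|^{2k}=\frac{k!}{d(d+1)\cdots(d+k-1)} .$$
Thus $\mathbb EJ_t=1+w^\dagger\rho_tw$. Hölder's inequality, applied to each eigenvector of $\rho_t$, gives
$$\mathbb EJ_t^k\le(d(d+1))^k\,\mathbb E|y^\dagger w|^{2k+2}\le(k+1)!\,d^{k-1}.$$
Summing the exponential series yields $\mathbb E\exp(s(J_t-\mathbb EJ_t))\le\exp(5ds^2)$ for $|s|\le1/(4d)$.

By Chernoff's bound with $s=\pm\eta/(10d)$, the average of these $\lambda$ martingale differences exceeds $\eta$ in absolute value with probability at most $2\exp(-\lambda\eta^2/(20d))$. Take a union bound over a $\frac14$-net of the sphere with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net. $\square$

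For $\xi\in\mathbb R^n$ with $\|\xi\|\le\frac12$, let $\Pi(\xi)=\xi$ in the convex model. In the quantum model, identify $\mathbb R^n$ with $\mathbb C^{d-1}$ and let $\Pi(\xi)=(1,\xi)/\sqrt{1+\|\xi\|^2}$. Let $\zeta\in\mathbb R^n$ have independent coordinates with density $\sqrt n\cos^2(\pi\sqrt n\,s/2)$ on $|s|\le1/\sqrt n$, so that $\|\zeta\|\le1$.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. For a smooth likelihood, and a smooth prior on a cube that vanishes on its boundary, every estimator satisfies
$$\mathbb E\|\hat\xi-\xi\|^2\ge \frac{n^2}{\mathcal I_0+\mathcal I}.$$
Here $\mathcal I_0$ and $\mathcal I$ are the mean squared norms of the scores of the prior and of the likelihood.

**Lemma 10.** *In either model of Theorem 5, let the target be constant and equal to $\Pi(\xi)$, where $\xi=\xi_0+r\zeta$ and $\|\xi_0\|+r\le\frac12$. If $i-1\le n^2/r^2$, then every algorithm satisfies $\mathbb E\min\{f(y_i),r^2\}\ge2c_0r^2$, with $c_0=1/3584$.*

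*Proof.* In both models,
$$\|\xi-\xi'\|/2\le\operatorname{dist}(\Pi(\xi),\Pi(\xi'))\le\|\xi-\xi'\| .$$
In the quantum model, the upper bound holds because $\Pi$ is $1$-Lipschitz. The lower bound follows from $(1+\|\xi\|^2)(1+\|\xi'\|^2)-|1+\xi^\dagger\xi'|^2\ge\|\xi-\xi'\|^2$.

For a fixed play $y$, we have $\|\nabla_\xi f\|^2\le4f(1-f)$. In the convex model this holds because $\|\nabla_\xi f\|^2=f/2$ and $f\le\frac12$. In the quantum model it holds because $1-|y^\dagger\psi|^2$ changes at rate at most $2\sqrt{f(1-f)}$ when $\psi$ moves on the sphere at unit speed.

Condition on the learner's randomness. The likelihood of the first $i-1$ bits is smooth in $\xi$. Its score is a sum of martingale differences, each with second moment at most $4$. So $\mathcal I\le4(i-1)\le4n^2/r^2$, while $\mathcal I_0=\pi^2n^2/r^2$. Every estimator therefore has $\mathbb E\|\hat\xi-\xi\|^2\ge r^2/14$.

Let $\hat\xi$ minimize $\operatorname{dist}(y_i,\Pi(\cdot))$ over the support of the prior. Then $\|\hat\xi-\xi\|\le2r$, and the triangle inequality gives $\|\hat\xi-\xi\|\le4\operatorname{dist}(y_i,\Pi(\xi))$. Since $f(y_i)\ge\operatorname{dist}(y_i,\Pi(\xi))^2/8$, we obtain $\min\{f(y_i),r^2\}\ge\|\hat\xi-\xi\|^2/128$. Taking expectations completes the proof. $\square$
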